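# Choosing the Clusters in Look-Alike Clustering: Sharp Rates and a Threshold for Optimal Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Look-alike clustering anonymizes a training set by averaging the sensitive features within clusters. Its generalization has been analyzed for given clusters. We ask what the same learner achieves when the clusters are chosen optimally, subject to each containing a $1/\kappa$ fraction of the $n$ users. We study linear regression in dimension $d$ proportional to $n$. If the sensitive and the non-sensitive features each number fewer than $n$, the best clustering reproduces the unanonymized estimator with squared error of exact order $\kappa^{-2n/d}$. Users can therefore be clustered as if they lived in the fractional dimension $d/n$. If either group of features outnumbers the users, the error is $\kappa^{-1}$ up to logarithms. For $d<n$ and a Gaussian prior, we also find an explicit signal-to-noise threshold. Above it, the best look-alike estimator exceeds the full-data Bayes risk by exactly the order $\kappa^{-2n/d}$. Below it, a gap remains however large $\kappa$ is.

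## 1 Introduction

Javanmard and Mirrokni [JM23] study the following way to protect users. A curator partitions them into clusters and replaces their sensitive features by cluster averages. A learner then fits min-norm least squares to these averages, the non-sensitive features and the responses. The smallest cluster size is the level of anonymity in the sense of [Swe02]. For Gaussian mixture features, clustered by mixture component, they compute the limiting risk. They find that anonymization can help at low signal-to-noise ratio (SNR), and that in the underparametrized regime the number of clusters has no effect.

The anonymity requirement constrains only the sizes of the clusters. This leaves exponentially many partitions, and the mixture components are just one of them. *How well does the look-alike estimator do with the best partition?*

It is known that the partition affects a regression. This has been observed in geography [OT79, Hua26] and in microaggregation, where sorting by the response biases least squares [SS05]. For aggregated responses, [JFM24, AMSR24] choose groups by minimizing upper bounds on the error, which leads to objectives such as one-dimensional $k$-means. Boedihardjo, Strohmer and Vershynin [BSV24] preserve the whole covariance matrix, with an error that decays logarithmically in the number of clusters. To our knowledge, neither the optimal rate nor the attainability of the Bayes risk has been determined for the look-alike estimator.

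The closest mathematical precedent is due to Bogdanov, Rosen, Vafa and Vaikuntanathan [BRVV25]. They identify $\Theta(B)^{-n/j}$ as the factor by which a $j\times n$ Gaussian matrix can contract an integer vector with entries bounded by $B$. Our exponent comes from the same kind of counting. Here, however, the target depends on the matrix, the levels are averages determined by the partition, every cluster must be large, and the resulting regression must be well conditioned.

### 1.1 Summary of contributions

Let there be $p$ sensitive and $q=d-p$ non-sensitive features, and require clusters of size at least $n/\kappa$.

- We determine how closely the look-alike estimator can approach the unanonymized one (Theorem 3.1). The squared distance has order $\kappa^{-2n/d}$ if $p,q<n$, and order $(\log\kappa)/\kappa$ if $p,q>n$. In the remaining case our bounds agree up to logarithmic factors.
- For $d<n$, we find the exact SNR threshold above which the Bayes risk can be approached, together with the sharp rate (Theorem 3.2).
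- We give a polynomial-time clustering with squared error $O((\log\kappa)/\kappa)$ in all these regimes (Proposition 3.4).

Section 5 outlines the proofs, and the appendix gives them in full.

## 2 Model

**Data.** We use the model of [JM23]:
$$X=M\Lambda+Z\in\mathbb R^{d\times n},\qquad y=X^{\mathsf T}\theta_0+\mathsf N(0,\sigma^2I_n).$$
The columns of $M\in\mathbb R^{d\times k}$ are the mixture centers. The columns of $\Lambda$ are i.i.d. one-hot vectors with law $\pi$, and $Z$ has i.i.d. standard normal entries. The first $p$ rows of $X$ form the sensitive block $X_{\rm s}$, and the other $q$ rows form $X_{\rm ns}$. By [JM23, Lemma 2.1], the prediction risk is
$$\mathrm{Risk}(\theta)=\sigma^2+(\theta-\theta_0)^{\mathsf T}\Sigma(\theta-\theta_0),\qquad \Sigma=I+M\,\mathrm{diag}(\pi)M^{\mathsf T}.\tag{2.1}$$

**Assumption 1.** The parameters $k$, $\pi>0$ and $\sigma>0$ are fixed, and $\|M\|$, $\|\theta_0\|$ are bounded. As $n\to\infty$, we have $p/n\to\psi_p>0$ and $q/n\to\psi_q>0$. None of $\psi_p$, $\psi_q$ and $\psi_d=\psi_p+\psi_q$ equals one.

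**Estimators.** For a partition $\mathcal C$ of the users, let $V\subset\mathbb R^n$ be the space of vectors that are constant on clusters, and let $P$ be the projection onto $V$. The min-norm and look-alike estimators are
$$\hat\theta=(X^{\mathsf T})^\dagger y,\qquad \hat\theta_{\mathcal C}=\big[PX_{\rm s}^{\mathsf T},\ X_{\rm ns}^{\mathsf T}\big]^\dagger y .$$
We use empirical cluster averages, since a general partition has no population centers. Let $\mathcal P_\kappa$ be the set of partitions whose clusters all have size at least $n/\kappa$.

Throughout, "whp" means with probability tending to one as $n\to\infty$, with the integer $\kappa$ fixed. The positive constants $c,C,\kappa_0$ depend on the model parameters but not on $\kappa$.

## 3 Main results

We first measure the price of anonymity by
$$D(\kappa)=\min_{\mathcal C\in\mathcal P_\kappa}\|\hat\theta_{\mathcal C}-\hat\theta\|^2 .$$

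**Theorem 3.1 (Optimal distortion).** *Under Assumption 1, for every $\kappa\ge\kappa_0$ the following hold whp.*

*(a) If $\psi_p<1$ and $\psi_q<1$, then $c\,\kappa^{-2/\psi_d}\le D(\kappa)\le C\,\kappa^{-2/\psi_d}$.*

*(b) If exactly one of $\psi_p,\psi_q$ exceeds one, then $c/(\kappa\log\kappa)\le D(\kappa)\le C(\log\kappa)/\kappa$.*

*(c) If both exceed one, then $c(\log\kappa)/\kappa\le D(\kappa)\le C(\log\kappa)/\kappa$.*

By Zador's theorem, quantizing a density in dimension $j$ with $\kappa$ points costs squared error of order $\kappa^{-2/j}$. Part (a) is this law with $j=\psi_d\in(0,2)$. The logarithms in (b) and (c) come from equal-mass quantization of Gaussian tails; see [Qua24] for that subject.

A well-chosen partition can also improve on $\hat\theta$. Suppose that
$$\theta_0\sim\mathsf N\big(0,(s\sigma^2/p)I_d\big),$$
so that $s$ is the squared SNR of [JM23]. The best estimator based on the unanonymized data is then ridge regression,
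$$\theta_B=(XX^{\mathsf T}+n\lambda I)^{-1}Xy,\qquad\lambda=p/(ns).$$
Define the excess risk of a partition by
$$\mathcal E(\mathcal C)=\mathbb E\big[\mathrm{Risk}(\hat\theta_{\mathcal C})-\mathrm{Risk}(\theta_B)\mid X,y\big].$$

**Theorem 3.2 (Threshold for Bayes-optimal generalization).** *Take this prior, with Assumption 1 otherwise unchanged and $\psi_d<1$. Let $m\in(0,1)$ solve $\frac m{1-m}=\frac{\psi_p}s+\psi_dm$, and set*
$$\Phi(s)=\frac{1+s}{1+ms}-\Big(1+\frac{2\psi_q\,m}{1-\psi_q}\Big)^2 .$$
*Then $\Phi$ is increasing and has a unique zero $s_*\in(0,\infty)$.*

*(a) If $s>s_*$, then for every $\kappa\ge\kappa_0$, whp*
$$c\,\kappa^{-2/\psi_d}\le\min_{\mathcal C\in\mathcal P_\kappa}\mathcal E(\mathcal C)\le C\,\kappa^{-2/\psi_d}.$$

*(b) If $s<s_*$, then whp every partition with at most $p$ clusters has $\mathcal E(\mathcal C)\ge c$.*

**Remark 3.3.** The curator must use the responses. The sensitive part of $\hat\theta_{\mathcal C}$ lies in the span of the cluster averages. If $\mathcal C\in\mathcal P_\kappa$ depends only on $X$, fact (F2) below shows that whp $\hat\theta_{\mathcal C}$ stays at distance at least $c$ from both targets. Our privacy guarantee is the minimum cluster size. We make no claim about what a data-dependent partition reveals under stronger notions of privacy.

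### 3.1 Extension to efficient clustering

The partitions in parts (a) of both theorems come from an existence argument. A slower rate can be reached efficiently, using two scores per user.

**Proposition 3.4.** *Under Assumption 1, for $\kappa\ge\kappa_0$ a polynomial-time algorithm finds $\mathcal C\in\mathcal P_\kappa$ with $\|\hat\theta_{\mathcal C}-\hat\theta\|^2\le C(\log\kappa)/\kappa$ whp.*

This is optimal in order when $\psi_p,\psi_q>1$. We leave open whether $\kappa^{-2/\psi_d}$ can be attained efficiently. The hardness evidence of [BRVV25] for their related problem suggests that it cannot.

## 4 When is anonymity nearly free?

- **Case 1 ($\psi_d<1$).** Halving the cluster size divides the order of the distortion by $4^{1/\psi_d}$. By (2.1), the gain $\mathrm{Risk}(\hat\theta)/\mathrm{Risk}(\hat\theta_{\mathcal C})$ studied in [JM23] can be made at least $1-C\kappa^{-1/\psi_d}$ at every SNR. Above $s_*$, even the Bayes risk is approached. For example, $\psi_d=0.9$ and $\psi_p=0.5$ give $s_*\approx2.8$.
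- **Case 2 ($\psi_d>1$ and $\psi_p,\psi_q<1$).** The exponent $2/\psi_d$ is given by the same formula on both sides of the interpolation threshold.
- **Case 3 ($\max(\psi_p,\psi_q)>1$).** The exponent drops discontinuously to one. In particular there is a transition at $\psi_p=1$, which does not appear in the formulas of [JM23].

**An interpretation of the threshold.** The learner does not penalize the non-sensitive coefficients. The curator can shrink them only by making the averaged sensitive features absorb part of the response. A weak signal calls for strong shrinkage, but also for small sensitive coefficients, which cannot absorb enough. So although the advantage over $\hat\theta$ found in [JM23] occurs at low SNR, optimality requires high SNR.

## 5 Overview of proof techniques

For a target $\theta$, put $f=X_{\rm s}^{\mathsf T}\theta_{\rm s}$ and $r=y-X^{\mathsf T}\theta$. When $\psi_q<1$, the identity $\hat\theta_{\mathcal C}=\theta$ amounts to
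$$\theta_{\rm s}\in X_{\rm s}V,\qquad X_{\rm ns}(f+r-Pf)=0,\qquad Pr=0 .$$
A fixed partition meets the first two conditions to accuracy $\varepsilon$ with probability at most about $\varepsilon^p\varepsilon^q$. There are at most $\kappa^n$ partitions, which gives the lower bound.

For the upper bound we first solve a continuous problem, in which an arbitrary vector $u$ replaces $Pf$. It must satisfy $u\perp r$ and $u\perp f-u$. For ridge regression this requires a hyperplane to meet a sphere, which produces $s_*$.

We then round the solution. A bounded number of coarse cells is refined by random labels, tilted so that all the equations hold on average. We plant the labels in the Gaussian matrix as a negative spike and bound the second moment of the likelihood ratio, as in [PWBM18]. Concentration then boosts a probability $e^{-o(n)}$ to $1-o(1)$, a device going back to [Fri90].

## A Proof of theorems and technical lemmas

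### A.1 Preliminaries

Condition on $\Lambda$, and let $U$ be the span of the component indicators $1_\ell$. Give $\mathbb R^n$ the inner product $\langle v,v'\rangle=\frac1n\sum_i v_iv'_i$, and keep the usual one on feature spaces. Put $S=X_{\rm s}/n$ and $N=X_{\rm ns}/n$, so that $S^*=X_{\rm s}^{\mathsf T}$ and $N^*=X_{\rm ns}^{\mathsf T}$. Let $K$ be the projection onto $\ker N$, and $\Pi_E$ the projection onto a subspace $E$.

Products of vectors are entrywise, and $\approx$ means that the difference tends to zero in probability. A map $T$ is *bounded below* on $E$ if $\|Tv\|\ge c\|v\|$ there. We use four standard facts.

**(F1)** Whp, $S$, $N$ and $X/n$ have full rank, with nonzero singular values in $[c,C]$. The nonzero spectrum of $S^*S$ has an atomless (Marchenko–Pastur) limit. Also $S$ is bounded below on $U$, and so is $K$ if $\psi_q<1$. These reduce to the centered Gaussian case by projecting out the rows or columns of $M\Lambda$. For $K$, use $\|v-N^*z\|\ge\|\Pi_U^\perp N^*z\|\ge c\|z\|$ for $v\in U$.

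**(F2)** If a Gaussian vector, with any mean, has $j\ge cn$ covariance eigenvalues at least $c/n$, then its norm is at most $t$ with probability at most $(Ct)^j$.

**(F3)** Let $T$ be bounded, and bounded below on $E$. If $\|Tv\|\ge c\,\mathrm{dist}(v,E)-o(1)\|v\|$ on $V$, then $T$ is bounded below on $V$.

**(F4)** If $K$ is bounded below on $E$, then each $e\in E$ equals $\Pi_Ez$ for some $z\in KE$ with $\|z\|\le C\|e\|$. To see this, invert $\Pi_EK\Pi_E$ on $E$.

A *target* $\theta$ is either $\hat\theta$, or $\theta_B$ in the setting of Theorem 3.2. We write $f=S^*\theta_{\rm s}$ and $r=y-f-N^*\theta_{\rm ns}$. All three are bounded whp. Given $X$ satisfying (F1), $\theta_{\rm s}$ is Gaussian with covariance at least $c/n$ on the range of $S$. If $d<n$, the covariance of $\theta$ is at least $(c/n)I_d$.

**Lemma A.1.** *Let $\alpha=S^\dagger\theta_{\rm s}$. Whp, every $v=t_1\alpha+t_2f$ with $t_1^2+t_2^2=1$ satisfies $\mathrm{dist}(Sv,SU)\ge c$, and also $\mathrm{dist}(Kv,KU)\ge c$ if $\psi_q<1$. Hence $\mathrm{dist}(v,U)\ge c$, and the respective maps are bounded below on $U+\mathrm{span}(\alpha,f)$.*

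*Proof.* The two distances equal $\|Tv\|$, where $T$ is $\Pi_{SU}^\perp S$ or the projection onto $(U+\mathrm{range}\,N^*)^\perp$. Each $T$ is bounded below on a subspace of $\mathrm{range}\,S^*$ of dimension $c_1n$. This is clear for the first map, and for the second if $p>n$. If $p<n$, then given $N$ the second map makes $TS^*=TZ_{\rm s}^{\mathsf T}$ a standard Gaussian matrix with both dimensions of order $n$, and the claim follows.

Now $v=(t_1+t_2S^*S)\alpha$. Because the limiting spectrum is atomless, $t_1+t_2S^*S$ is bounded below on an invariant subspace of codimension at most $c_1n/2$ in $\mathrm{range}\,S^*$, uniformly in $(t_1,t_2)$. Apply (F2) to $Tv$ given $X$, and take a finite net of the circle. ∎

**Lemma A.2.** *Let $\psi_q<1$ and assume (F1). Suppose that $S$ and $K$ are bounded below on $V$, and that some $w\in V$ satisfies*
$$\|Sw-\theta_{\rm s}\|+\|N(f+r-Pf)\|+\|Pr\|\le C\varepsilon.\tag{A.1}$$
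*Then $\|\hat\theta_{\mathcal C}-\theta\|\le C'\varepsilon$.*

*Proof.* Let $T(z,z')=PS^*z+N^*z'$ on $SV\times\mathbb R^q$. This space contains $\hat\theta_{\mathcal C}$ and $\theta'=(Sw,\theta_{\rm ns})$. For $z=Sv$ with $v\in V$, we have $\|PS^*z\|\ge\|z\|^2/\|v\|\ge c\|z\|$. Hence $\|T(z,z')\|\ge\|KPS^*z\|\ge c\|z\|$. Since $N^*$ is bounded below, so is $T$.

Next, $y-T\theta'=f+r-Pf+O(\varepsilon)$. The normal equations therefore give
$$T^*T(\hat\theta_{\mathcal C}-\theta')=\big(SPr,\ N(f+r-Pf)\big)+O(\varepsilon)=O(\varepsilon).\qquad∎$$

### A.2 Conditioning and planting

A *query* is a product $Sv$, $Nv$, $S^*z$ or $N^*z$. Its argument may depend on $\Lambda$, $\theta_0$, the noise, auxiliary randomness and earlier answers. Together these form the *transcript*. Two queries produce $y$.

After $o(n)$ queries, let $R_S,R_N,L_S,L_N$ be the spans of the arguments of $S,N,S^*,N^*$. Let $H$ be a subspace of dimension $o(n)$, determined by the transcript, that contains $U$ and all arguments and answers lying in $\mathbb R^n$. Conditioning a Gaussian matrix on adaptive linear measurements [Bol14, BM11] gives
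$$S=\bar S+\tfrac1n\Pi_{L_S}^\perp G_S\Pi_{R_S}^\perp,\qquad N=\bar N+\tfrac1n\Pi_{L_N}^\perp G_N\Pi_{R_N}^\perp .\tag{A.2}$$
Here $G_S,G_N$ are standard Gaussian matrices, independent of each other and of the transcript. The maps $\bar S,\bar N$ are determined by the transcript, are bounded whp, and vanish on $H^\perp$.

Put $J_g=I-(1-\varepsilon)\Pi_{\mathbb Rg}$. *Planting* $(g,g')$ means replacing $G_S,G_N$ in (A.2) by $G_SJ_g,G_NJ_{g'}$. Planting $(0,0)$ changes nothing.

**Lemma A.3.** *Given the transcript, let $g,g'$ and a subspace $V$ of bounded dimension be independent of $G_S,G_N$. After planting $(g,g')$, whp all $v\in V$ satisfy $\|Sv\|\ge c\,\mathrm{dist}(v,H+\mathbb Rg)$. If $\psi_q<1$, then also for all $z$,*
$$\mathrm{dist}(v,H)\le\|v-N^*\Pi_{L_N}z\|\le C\|v-N^*z\| .$$

*Proof.* Project $Sv$ off $L_S+\mathrm{range}\,\bar S$. What remains is a Gaussian matrix with $p-o(n)$ rows applied to $J_g\Pi^\perp_{R_S}v$. This vector ranges over a space of bounded dimension and differs from $v$ by an element of $H+\mathbb Rg$. The first claim follows.

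Projecting $v-N^*z$ off $H+V+\mathbb Rg'$ leaves an $(n-o(n))\times q$ Gaussian matrix applied to $\Pi^\perp_{L_N}z$. Thus $\|\Pi_{L_N}^\perp z\|\le C\|v-N^*z\|$. Finally, $N^*L_N\subset H$. ∎

The law of the data is invariant under the orthogonal maps of $\mathbb R^n$ that fix $U$ pointwise. Call a vector *accessible* if it is within $o(1)$ of the output of a procedure that makes $o(n)$ queries and is equivariant under these maps. By (F1), $\lceil\sqrt n\rceil$ steps of gradient descent apply a pseudoinverse, kernel projection or ridge resolvent of $S$, $N$ or $X$ up to error $o(1)$. Thus the targets are accessible, as are uniformly random unit vectors in these kernels. Accessibility is also preserved by linear combinations whose coefficients are Lipschitz functions of inner products.

**Lemma A.4.** *Let $v_1,\dots,v_j$ and $H$ be equivariant, with $E=U+\mathrm{span}(v_1,\dots,v_j)\subset H$.*

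*(i) If the $v_i$ are orthonormal in $U^\perp$, the empirical law of their rows within each component converges, with second moments, to $\mathsf N(0,I_j)$.*

*(ii) If $V$ has bounded dimension and is a function of the $v_i$, then $\Pi_Hv\approx\Pi_Ev$ uniformly over unit $v\in V$.*

*Proof.* In (i) the frame is uniformly distributed, so it has the law of orthonormalized Gaussian vectors in $U^\perp$. In (ii), given the $v_i$, the law of $H\cap E^\perp$ is rotation invariant in $E^\perp$, and its dimension is $o(n)$. ∎

The next lemma is a Kashin representation (see [LV10]) with side constraints.

**Lemma A.5.** *Let $G$ be a $j\times n$ standard Gaussian matrix with $j/n\to\psi\in(0,1)$, and let $H'$ be a fixed subspace of dimension $o(n)$. Whp the image of $[-1,1]^n\cap H'^\perp$ under $G/n$ contains the ball of radius $c(\psi)$ about zero.*

*Proof.* By duality, the support function of the image at a unit vector $z$ is $\frac1n\mathrm{dist}_{\ell_1}(G^{\mathsf T}z,H')$. Rounding to $t\mathbb Z^n$ covers the $\ell_1$ ball of radius $tn$ by $8^n$ Euclidean balls of radius $t\sqrt n$. By (F2), the support function at $z$ is therefore at most $t$ with probability at most $8^n(Ct)^{n-o(n)}$. It is $3$-Lipschitz whp. Take a union bound over a $(t/6)$-net, of size $(C/t)^j$, and choose $t$ small. ∎

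**Lemma A.6.** *Let $G$ be as in Lemma A.5. There are $\beta,c>0$ such that every small $\varepsilon$ admits a symmetric discrete law $\mu$ with variance one, support in $[-\frac1{2\beta},\frac1{2\beta}]$, atoms of mass at least $c\varepsilon^\psi$, and the following property.*

*For $a\in[-\beta,\beta]^n$, draw $\xi_i$ independently from $(1+a_it)\mu(t)$, so that $\mathbb E\xi=a$. After conditioning $\xi$ on an event of probability $1-o(1)$, the density $\mathcal L$ of $GJ_{\xi-a}$ with respect to the law of $G$ satisfies $\mathbb E\mathcal L(G)^2\le e^{o(n)}$, uniformly in $a$.*

*Proof.* The constants $\delta\le(1-\psi)/4$ and $c_1$ are chosen at the end. Restrict the Gaussian density $\phi$ to a symmetric grid in $[-A,A]$, normalize, and rescale to variance one. Choose the grid so that the final step $\eta$ lies in $[c_1\varepsilon^\psi/4,\,c_1\varepsilon^\psi]$. The truncated Gaussian has variance $1-o(A^{-2})$. So for $A$ large, and then $\beta$ and $\varepsilon$ small, the atoms are at least $c\eta$ and
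$$(1+a_it)\mu(t)\le e^\delta\eta\,\phi(t-a_i).\tag{A.3}$$
Put $g=\xi-a$ and condition on $|\|g\|^2-1|\le\delta$. This holds whp if $\beta^2<\delta/2$.

Let $\rho$ be the cosine of the angle between independent copies $g,g'$. The likelihood ratios of $\mathsf N(0,\Sigma_1)$ and $\mathsf N(0,\Sigma_2)$ with respect to $\mathsf N(0,I)$ have inner product $\det(I-(I-\Sigma_1)(I-\Sigma_2))^{-1/2}$. Hence
$$\mathbb E\mathcal L^2=\mathbb E\big(1-(1-\varepsilon^2)^2\rho^2\big)^{-j/2}\le\mathbb E\,\chi(|\rho|)^{-j},\qquad\chi(t)=\max(\sqrt{1-t^2},\varepsilon).$$
Since $\log\chi$ is continuous, it suffices to prove that $\mathbb P(|\rho|\ge t)\le e^{o(n)}\chi(t)^{\psi n}$ for each $t\in[0,1]$.

*Small $t$.* Before conditioning, the products $Y_i=g_ig_i'$ are independent and centered, with variance at most one. By (A.3), $\mathbb E|Y_i|^3e^{|Y_i|/2}\le C_0$ for an absolute constant $C_0$. For $t\le\frac12$, Chernoff's bound gives
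$$\mathbb P(|\rho|\ge t)\le8\exp\big(-nt^2(\tfrac12-\delta-C_0t)\big).$$
This suffices for $t\le t_0$, where $t_0$ depends only on $\psi$.

*Large $t$.* By (A.3), each allowed value of $g$ has probability at most $2(e^{2\delta}\eta/\sqrt{2\pi e})^n$. The values with $|\rho|\ge t$ lie within Euclidean distance $\sqrt{(1+\delta)(1-t^2)n}$ of the line $\mathbb Rg'$. The disjoint cubes of side $\eta$ around them fit in a cylinder of length $O(\sqrt n)$ and radius $e^\delta(\sqrt{1-t^2}+\eta)\sqrt n$. Comparing volumes gives
$$\mathbb P(|\rho|\ge t)\le e^{o(n)}\big[e^{3\delta}(\sqrt{1-t^2}+\eta)\big]^n .$$
For $t\ge t_0$, the bracket is at most $e^{3\delta}\big((1-t_0^2)^{(1-\psi)/2}+c_1\big)\chi(t)^\psi$. Choose $\delta$ and $c_1$ so that the prefactor is at most one. ∎

### A.3 Rounding a continuous solution

**Proposition A.7.** *Let $\psi_p,\psi_q<1$ and let $\theta$ be a target. Suppose that bounded accessible vectors $\alpha,u$ satisfy the following whp.*

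- *(C1) $S\alpha=\theta_{\rm s}$ and $Nu=N(f+r)$.*
- *(C2) Both $r$ and $f-u$ have inner product $o(1)$ with $\alpha$, $u$ and each $1_\ell$.*
- *(C3) The Gram matrix of the vectors $K1_\ell$, $K\alpha$, $Ku$, $Kf$ and (unless $r=0$) $Kr$ is at least $cI$.*

*Then for $\kappa\ge\kappa_0$, whp some $\mathcal C\in\mathcal P_\kappa$ has $\|\hat\theta_{\mathcal C}-\theta\|\le C\kappa^{-1/\psi_d}$.*

*Proof.* **Step 1: coarse cells.** Divide $\mathbb R$ into finitely many intervals, such that replacing a standard normal by its mean on each interval has a small mean squared error $\gamma^2$. Put $\tau=\sqrt\gamma$, and write $\bar v=\Pi_U^\perp v$. By (C3) and (F4), adding a vector of $\ker N$ to $(\gamma^2/\tau)\bar u$ gives an accessible $h$ with
$$\tau Nh=\gamma^2N\bar u,\qquad h\perp U,\alpha,u,r,\qquad\langle h,f\rangle=\tau,\qquad c\tau\le\|h\|\le C\tau .$$
These constants do not depend on $\gamma$.

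Let $g_0,g_1,g_2$ be the Gram–Schmidt frame of $\bar\alpha,\bar u,h$. Run the procedures that approximate all these vectors, and include the approximations in $H$. We keep the same names for them and make the frame exactly orthonormal in $U^\perp$. All the identities persist up to $o(1)$.

Group the users into cells $B$ according to their component and the intervals containing $g_{0,i}$ and $g_{1,i}$. Let $V_0$, $P_0$ and $\pi_B>0$ be the associated space, projection and limiting masses. Put
$$w_0=\Pi_U\alpha+\frac{P_0\bar\alpha}{1-\gamma^2},\qquad b_0=\sqrt{\pi/2}\,\|h\|\,\mathrm{sign}(g_2).$$
By Lemma A.4, the projections of these vectors onto $H$ are their projections onto $U+\mathrm{span}(g_0,g_1,g_2)$, computed in the Gaussian limit. This gives
$$\Pi_Hw_0\approx\alpha,\qquad\Pi_HP_0\bar u\approx(1-\gamma^2)\bar u,\qquad\Pi_H(1_Bb_0)\approx\pi_Bh .$$
Likewise, $\Pi_H1_B$ is within $o(1)$ of $U+\mathrm{span}(\alpha,u)$. With (C2) we obtain
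$$P_0r\approx0,\quad P_0f\approx P_0u,\quad\langle1_Bb_0,f\rangle\approx\pi_B\tau,\quad\langle1_Bb_0,1\rangle\approx\langle1_Bb_0,r\rangle\approx0.\tag{A.4}$$

A step function that is affine must be constant. Since $V_0$ has bounded dimension, Lemma A.4 therefore gives $\mathrm{dist}(\alpha,V_0)\ge c_\gamma$, and $\mathrm{dist}(v_0,H)\ge c_\gamma\mathrm{dist}(v_0,U)$ for $v_0\in V_0$. Both $S$ and $K$ are bounded below on $U+\mathbb R\alpha$, by Lemma A.1 and (C3). Lemma A.3 and (F3) then show that they are bounded below on $V_0+\mathbb R\alpha$, with a constant depending on $\gamma$.

**Step 2: tilts.** The vectors
$$e_S=\alpha-w_0,\qquad e_N=(1-\gamma^2)\bar u-P_0\bar u-\tau(b_0-h)$$
have norm at most $C\gamma$, and their projections onto $H$ are $o(1)$. Also $Ne_N\approx N(u-P_0u-\tau b_0)$.

Let $\varphi$ range over $\{1,f,r\}$. By (A.2) and Lemma A.5, there is a vector $a$ with
$$Sa\approx Se_S,\qquad\|a\|_\infty\le C\gamma,\qquad a\perp H,\ 1_B\varphi,\ 1_B\varphi b_0 .$$
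Finding it is a convex problem. Projected gradient descent solves it to accuracy $o(1)$ with $O(\sqrt n)$ further queries, none of them to $N$. In the same way we then find $b_1$ with
$$\tau Nb_1\approx Ne_N,\qquad\|b_1\|_\infty\le C\tau,\qquad b_1\perp H,\ 1_B\varphi,\ 1_B\varphi a .$$

Put $b=b_0+b_1$. The constants in this step do not depend on $\gamma$. We now fix $\gamma$, independently of $\kappa$, so small that Lemma A.6 applies to $a$ with ratio $\psi_p$ and to $b$ with ratio $\psi_q$. By (C1) and (A.4),
$$S(w_0+a)\approx\theta_{\rm s},\qquad N(f+r-P_0f-\tau b)\approx0.\tag{A.5}$$
The last paragraph of Step 1 gives, for all $v_0\in V_0$, $t\in\mathbb R$ and $z\in\mathbb R^q$,
$$\|S(v_0+ta)\|\ge c(\|v_0\|+|t|),\qquad\|v_0-N^*z\|\ge c\|v_0\|.\tag{A.6}$$

**Step 3: the planted model.** Query $S$ on $V_0$ and $a$, and query $N$ on $f+r-P_0f-\tau b$. Update (A.2), and enlarge $H$ to contain $1_B,1_Ba,1_Bb,1_Bab$. Condition on a typical transcript. Relations (A.5) and (A.6), with $z\in L_N$, now hold for all values of $G_S,G_N$.

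Draw independent label vectors $\xi,\zeta$ as in Lemma A.6, with base laws $\mu_S,\mu_N$ and means $a,b$. Cluster the users by $(B,\xi_i,\zeta_i)$. The sum of $\varphi_i/n$ over the cluster $(B,t,t')$ is within $o(1)$ of
$$\mu_S(t)\mu_N(t')\,\langle1_B\varphi,(1+ta)(1+t'b)\rangle=\mu_S(t)\mu_N(t')\big(\langle1_B,\varphi\rangle+t'\langle1_Bb_0,\varphi\rangle\big).$$
The equality uses the orthogonality imposed in Step 2. By (A.4), the cluster masses converge to $\pi_B\mu_S(t)\mu_N(t')\ge c\varepsilon^{\psi_d}$, and
$$Pr\approx0,\qquad Pf\approx P_0f+\tau\zeta .$$
Taking $\varepsilon=C\kappa^{-1/\psi_d}$ puts the partition in $\mathcal P_\kappa$.

Now plant $g=\xi-a$ and $g'=\zeta-b$. Their projections onto $H$ are $o(1)$, so the planted maps satisfy $\|Sg\|,\|Ng'\|\le C\varepsilon$. With (A.5), this gives (A.1) for $w=w_0+\xi$.

It remains to check the conditioning. Decompose $v\in V$ as $v_0+t\xi+v_1$ with $v_0\in V_0$, orthogonally for the limiting law of $(B,\xi,\zeta)$. The mean of $v$ over the labels lies in $H$. Its fluctuation has independent coordinates, so it has projection $o(1)$ onto $H$. Each user's label law is at least $\frac14\mu_S\otimes\mu_N$, so variances are at least a quarter of their untilted values. Up to $o(1)\|v\|$, it follows that
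$$\mathrm{dist}(v,H+\mathbb Rg)\ge\tfrac12\|v_1\|,\qquad\mathrm{dist}(v,H)\ge\tfrac12\|v-v_0\| .$$

For small $\varepsilon$, (A.6) and $\|Sg\|\le C\varepsilon$ show that $S$ is bounded below on $V_0+\mathbb R\xi$. Lemma A.3 and (F3) extend this to $V$. Lemma A.3 also bounds both $\|v-v_0\|$ and $\|v-N^*\Pi_{L_N}z\|$ by $C\|v-N^*z\|+o(1)\|v\|$. Using (A.6) again, we conclude that
$$\|Sv\|\ge c\|v\|,\qquad\|v-N^*z\|\ge c\|v\|\qquad(v\in V,\ z\in\mathbb R^q),\tag{A.7}$$
with $c$ independent of $\varepsilon$.

**Step 4: removing the planting.** Let $\mathcal G$ be the set of pairs $(G_S,G_N)$ for which (A.1) and (A.7) hold for some partition in $\mathcal P_\kappa$ and some $w\in V$ with $\|w\|\le C$. By Step 3, its planted probability tends to one. By Cauchy–Schwarz and Lemma A.6, its standard Gaussian probability is at least $e^{-o(n)}$.

By Gaussian concentration, whp the true pair is within Frobenius distance $o(\sqrt n)$ of $\mathcal G$. Such a change moves $S$ and $N$ by $o(1)$ in operator norm. So (A.1) and (A.7) hold for the true matrices with adjusted constants. For the second inequality of (A.7), note that the minimizing $z$ has norm at most $C\|v\|$ by (F1). Lemma A.2 finishes the proof. ∎

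### A.4 Proof of Proposition 3.4

Take $\theta=\hat\theta$. Put $\alpha=S^\dagger\theta_{\rm s}$ if $q<n$, and $\alpha=(S^*S+N^*N)^{-1}y$ if $q>n$. Compute $\alpha$ and $f$ by gradient descent. Clip the points $(\alpha_i,f_i)$ to a square of side $C\sqrt{\log\kappa}$. By Lemma A.4(i), this costs at most $1/\kappa$ in mean square.

Sort the points along a Hilbert curve, as in [GKKM07], and cut the list into groups of size between $\lceil n/\kappa\rceil$ and $2\lceil n/\kappa\rceil$. The curve is $\frac12$-Hölder, so the squared diameters of the groups sum to at most $C\log\kappa$. Hence
$$\|\alpha-P\alpha\|^2+\|f-Pf\|^2\le C(\log\kappa)/\kappa .$$

If $q>n$, then $\hat\theta=(S\alpha,N\alpha)$ and $\hat\theta_{\mathcal C}=(SPw,Nw)$, where
$$(PS^*SP+N^*N)(w-\alpha)=f-Pf+PS^*S(\alpha-P\alpha).$$
The claim follows because $N^*N\succeq cI$.

If $q<n$, let $E=U+\mathrm{span}(\alpha,f)$. The residual $r$ is the projection of the noise onto $\ker X$. Thus $r\perp\alpha,f$ and $\Pi_Ur\approx0$, so Lemma A.4(ii) gives $Pr\approx0$. Lemmas A.1, A.3 and A.4(ii), with (F3), show that $S$ and $K$ are bounded below on $V$. Apply Lemma A.2 with $w=P\alpha$. ∎

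### A.5 Proof of Theorem 3.1

**Upper bounds.** Parts (b) and (c) follow from Proposition 3.4. For (a), let $\theta=\hat\theta$, $\alpha=S^\dagger\theta_{\rm s}$ and $E=U+\mathrm{span}(\alpha,f)$. Lemma A.1 and (F4) give a bounded $z_0\in KE$ with $z_0\perp U,\alpha$ and $\langle z_0,f\rangle=1$. Let $\omega$ be a uniform unit vector in $\ker N$, and set
$$z=z_0+\omega,\qquad u=f-z/\|z\|^2 .$$
Then (C1) holds because $Nr=0$. The vector $z$ is asymptotically orthogonal to $U$, $\alpha$ and $u$. The residual $r=Kr$ is asymptotically orthogonal to $E$, $KE$ and $\omega$. This gives (C2).

Condition (C3) follows from Lemma A.1, the component of $Ku$ along $\omega$, and the fact that $r$ is either zero or of norm at least $c$. Proposition A.7 applies.

**Lower bound in (a).** Suppose that $\|\hat\theta_{\mathcal C}-\hat\theta\|\le\varepsilon$, and let $z\in SV$ be the sensitive part of $\hat\theta_{\mathcal C}$. Subtracting the normal equations for the non-sensitive block gives
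$$\mathrm{dist}(\hat\theta_{\rm s},SV)\le\varepsilon,\qquad\|N(I-P)S^*z\|\le C\varepsilon.\tag{A.8}$$
Since $\|\hat\theta_{\rm s}\|\ge c$ whp, the second inequality also holds for a unit vector $z\in SV$. That event depends only on $X$.

Fix a partition in $\mathcal P_\kappa$ and work on the event (F1). Given $X$, the first inequality has probability at most $(C\varepsilon)^{p-\kappa}$ by (F2).

For the second, condition on $SP$ and take an $\varepsilon$-net of the unit sphere of $SV$. For each $z$ in the net, $v=(I-P)S^*z$ is a shifted standard Gaussian vector in $V^\perp$. Thus $\mathbb P(\|v\|\le t)\le(Ct)^{n-\kappa}$, and $\mathbb E\|v\|^{-q}\le C^n$ because $\psi_q<1$. Given $v$, (F2) yields $\mathbb P(\|Nv\|\le C\varepsilon)\le(C\varepsilon/\|v\|)^q$.

Summing over the net and over all partitions bounds the total probability by
$$\kappa^n(3/\varepsilon)^\kappa C^n\varepsilon^{d-\kappa}.$$
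This tends to zero for $\varepsilon=c\kappa^{-1/\psi_d}$.

**Lower bounds in (b) and (c).** Relations (A.8) hold in every regime. By (F1), they give $\mathrm{dist}(S^\dagger\hat\theta_{\rm s},V)\le C\varepsilon$ if $p>n$, and $\mathrm{dist}(f,V)\le C\varepsilon$ if $q>n$. So one score in (b), and two scores in (c), have within-cluster variance at most $C\varepsilon^2$.

By Lemmas A.1 and A.4(i), after a bounded linear map these scores $t_i$ asymptotically follow a Gaussian mixture with identity covariances and bounded means. Its density $\nu$ satisfies $|\nabla\log\nu(t)|\le|t|+C$.

Suppose that the ball of radius $\rho(t)$ about $t$ has $\nu$-mass at most $1/(3\kappa)$. Then at least half of the cluster of user $i$ lies at distance at least $\rho(t_i)$ from $t_i$. Writing variances as averages over pairs, the within-cluster variance is at least $\frac14\int\rho^2\nu-o(1)$.

In one dimension, choose $t_0\le2\sqrt{\log\kappa}$ in the right tail with $\nu(t_0)=c\sqrt{\log\kappa}/\kappa$. Take $\rho=(\log\kappa)^{-1/2}$ on an interval of that length at $t_0$, and $\rho=0$ elsewhere. The integral is at least $c/(\kappa\log\kappa)$.

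In two dimensions, take $\rho(t)^2=c/(\kappa\nu(t))$ on the disc $|t|^2\le\log\kappa$, and $\rho=0$ elsewhere. On this disc $\nu\ge\kappa^{-3/4}$, so $\nu$ varies by at most a factor of two on each ball. The integral is at least $c(\log\kappa)/\kappa$. ∎

### A.6 Proof of Theorem 3.2

Since $\theta_B$ is the posterior mean, (2.1) shows that $\mathcal E(\mathcal C)$ is within constant factors of $\|\hat\theta_{\mathcal C}-\theta_B\|^2$.

As $s$ increases from $0$ to $\infty$, $m$ decreases from $1$ to $0$. The first term of $\Phi$ equals $1+(1-m)/(m+1/s)$, which increases from $1$ to $\infty$. The subtracted term decreases to $1$. This proves the claim about $s_*$.

**Four limits.** Take $\theta=\theta_B$ and let $W=(S^*S+N^*N+\lambda)^{-1}$. Then $r=\lambda Wy$, $\theta=(Sr,Nr)/\lambda$ and $K(f+r)=Ky$. Given $X$, the vector $y$ is centered Gaussian with covariance matrix $\sigma^2W^{-1}/\lambda$.

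Write $\overline{\rm tr}=\frac1n{\rm tr}$ and $w=\overline{\rm tr}\,W$. The finite-rank mean does not affect normalized traces. Applying the Sherman–Morrison formula to each row of $X$ gives
$$\overline{\rm tr}(S^*SW)\approx\frac{\psi_pw}{1+w},\qquad\overline{\rm tr}(N^*NW)\approx\frac{\psi_qw}{1+w},\qquad\overline{\rm tr}(KS^*SW)\approx\frac{\psi_p\,\overline{\rm tr}(KW)}{1+w}.$$
Take the trace of $W^{-1}W=I$, first alone and then against $K$, using $KN^*=0$. This yields $1/(1+w)\approx m$ and $\lambda\,\overline{\rm tr}(KW)\approx(1-\psi_q)/(1+ms)$. Concentration of quadratic forms in $y$ now gives
$$\|Ky\|^2\approx\sigma^2(1-\psi_q)(1+s),\qquad\langle Ky,r\rangle\approx\sigma^2(1-\psi_q),\qquad\|Kr\|^2\approx\frac{\sigma^2(1-\psi_q)}{1+ms},$$
$$\langle(I-K)(f+r),r\rangle=\langle(I-K)y,r\rangle-\|Nr\|^2/\lambda\approx\sigma^2\psi_qm .$$
Put $A=\langle(I-K)(f+r),r\rangle+\frac12\langle Ky,r\rangle$. Then
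$$\Gamma:=\frac{\|Ky\|^2}4-\frac{A^2}{\|Kr\|^2}\approx\frac{\sigma^2(1-\psi_q)(1+ms)}4\,\Phi(s).\tag{A.9}$$

**Upper bound in (a).** Here $\Gamma\ge c$ whp. Let $r_0=\Pi_{\ker X}y=\Pi_{\ker X}r$, whose norm is at least $c$. Set
$$u_0=(I-K)(f+r)+\frac{Ky}2-\frac{A\,Kr}{\|Kr\|^2},\qquad\alpha_0=S^\dagger\theta_{\rm s}-\frac{\langle S^\dagger\theta_{\rm s},r\rangle}{\|r_0\|^2}\,r_0 .$$
Both are orthogonal to $r$, and $\langle u_0,f-u_0\rangle=\langle Ku_0,Ky-Ku_0\rangle=\Gamma$. With independent uniform unit vectors $\omega_1,\omega_2\in\ker X$, define
$$u=u_0+\sqrt\Gamma\,\omega_1,\qquad\alpha=\alpha_0+\frac{\langle\alpha_0,f-u_0\rangle}{\sqrt\Gamma}\,\omega_1+\omega_2 .$$

Then (C1) holds, and $r$ and $f-u$ are asymptotically orthogonal to $\alpha$ and $u$. They are also asymptotically orthogonal to $U$, because $\langle1_\ell,Ty\rangle\approx0$ for every bounded matrix $T$ determined by $X$ and $\Lambda$. This gives (C2).

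In the list $K1_1,\dots,K1_k,Kf,Kr,Ku,K\alpha$, each vector is at distance at least $c$ from the span of its predecessors. Up to $Kf$ this follows from (F1) and Lemma A.1. For the last three, take inner products with $r_0,\omega_1,\omega_2$ respectively. So (C3) holds and Proposition A.7 applies.

**Lower bound in (a).** If $\|\hat\theta_{\mathcal C}-\theta\|\le\varepsilon$, then $\mathrm{dist}(\theta_{\rm s},SV)\le\varepsilon$. The normal equations also give $\|\lambda\theta_{\rm ns}+N(I-P)S^*\theta_{\rm s}\|\le C\varepsilon$. Thus $\theta$ is within $C\varepsilon$ of the subspace
$$\{(z,\,-N(I-P)S^*z/\lambda):z\in SV\}.$$
For a fixed partition, this subspace is determined by $X$ and has dimension at most $\kappa$. By (F2), the total probability over $\mathcal P_\kappa$ is at most $\kappa^n(C\varepsilon)^{d-\kappa}+o(1)$. Take $\varepsilon=c\kappa^{-1/\psi_d}$.

**Part (b).** Almost surely, $S$ is injective on $V$ for every partition with at most $p$ clusters. Suppose that such a partition has $\|\hat\theta_{\mathcal C}-\theta\|\le\varepsilon\le1$. Let $f',r'$ be the vectors $f,r$ formed from $\hat\theta_{\mathcal C}$, and put $u=Pf'$ and $e=f'+r'-u$.

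The normal equations are $SPe=0$ and $Ne=0$. They imply $Pe=Pr'=0$ and $e=Ky-Ku$. From $\langle u,e\rangle=0$ we get $\|Ku-\frac12Ky\|=\frac12\|Ky\|$. From $\langle u,r'\rangle=0$ and $(I-K)u=(I-K)(f'+r')$ we get
$$A=\langle\tfrac12Ky-Ku,\,Kr\rangle+O(\varepsilon).$$
Hence $|A|\le\frac12\|Ky\|\,\|Kr\|+C\varepsilon$. When $\Phi(s)<0$, comparison with (A.9) forces $\varepsilon\ge c$. ∎
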